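\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\proj}{\mathcal{M}^{\mathrm{proj}}_{\Sigma}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\tra}{\intercal}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\specLB}{SpecLB}

\begin{document}
\title{A Greedy Private Mechanism for Small Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
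  We revisit the problem of privately answering a workload $\quer$ of
  linear queries about a database of at most $n$ elements of a universe
  $\univ$. Nikolov~\cite{Nik15} proved that the projection mechanism,
  run with suitable Gaussian noise, has average error within a factor
  $O(\log n\cdot\log^{1/4}(1/\delta)\cdot\log^{1/4}|\univ|)$ of the best
  achievable under $(\eps,\delta)$-differential privacy. We give a short
  and elementary proof of this theorem, which also removes the factor
  $\log n$. The noise covariance is given by an explicit formula in at
  most $\eps n$ greedily chosen columns of the query matrix. The same
  columns define databases that are hard for every private mechanism,
  so convex duality is not needed.
\end{abstract}

\section{Introduction}

How accurately can statistics about a database be published without
exposing the people in it? We consider this question in the standard
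model. A database $D$ is a multiset of at most $n$ elements of a finite
universe $\univ$, one element per person, and privacy has the following
meaning.

\begin{definition}[\cite{DMNS}]
  Call two databases \emph{neighboring} if one arises from the other by
  adding at most one element. A randomized algorithm $\mech$ is
  \emph{$(\eps,\delta)$-differentially private} if
  \[
  \Pr[\mech(D)\in F]\le e^{\eps}\,\Pr[\mech(D')\in F]+\delta
  \]
  for all neighboring $D,D'$ and all measurable sets $F$ of outputs.
\end{definition}

A function $q\colon\univ\to\R$ defines the \emph{linear query}
$q(D)\triangleq\sum_{u\in D}q(u)$, and a \emph{workload} is a finite set
$\quer$ of such queries. The least average error $\opt(n,\quer)$ with
which a private mechanism can answer $\quer$ depends heavily on both
$\quer$ and $n$. One would like a single efficient mechanism that always
comes close to it. Nikolov, Talwar, and Zhang~\cite{NTZ} came within a
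factor polylogarithmic in $|\quer|$ and $|\univ|$. Nikolov~\cite{Nik15}
then eliminated $|\quer|$ from this ratio, reducing it to
$O(\log n\cdot\log^{1/4}|\univ|)$.\footnote{The privacy parameters are
  treated as constants in this section.}

Later work has addressed other regimes. Edmonds, Nikolov, and
Ullman~\cite{ENU} found a simple proof of a constant ratio when $n$ is
large enough in terms of the workload. B{\l}asiok, Bun, Nikolov, and
Steinke~\cite{BBNS} treated error proportional to $n$ under concentrated
differential privacy, and Nikolov, Tang, and Ullman~\cite{NTU} treated
queries that arrive online. For the theorem of~\cite{Nik15}, which
covers every $n$, we know of no proof other than the original one. We
give a simpler proof, of a stronger statement.

\begin{theorem}[Informal]\label{thm:informal}
  For every workload $\quer$ and every size bound $n$, a private
  mechanism running in time polynomial in $|\quer|$, $|\univ|$ and $n$
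  achieves average error $O(\log^{1/4}|\univ|)\cdot\opt(n,\quer)$.
\end{theorem}

The formal theorem of~\cite{Nik15} also compares the error with a
spectral lower bound. We prove that comparison as well, with the same
factors; see Theorem~\ref{thm:main}. Apart from textbook linear algebra
and probability, the only result that the privacy and error analysis
takes from the literature is the privacy of the Gaussian mechanism.

\paragraph{Techniques.}
We keep the projection mechanism of~\cite{NTZ,Nik15}. Its error is
governed by the sum of the $k\approx\eps n$ largest eigenvalues of the
noise covariance. In~\cite{Nik15} this sum is minimized by a convex
program. The dual program is derived from the subdifferential of the Ky
Fan norm, its objective is a piecewise defined function of eigenvalues,
and a case analysis based on the restricted invertibility principle
turns a dual solution into a lower bound.

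We replace these steps by two observations. First, select $k$ columns of
the query matrix greedily, each time increasing the trace norm as much
as possible. Some step gains no more than the average, so at that step
\emph{no} column offers a large gain. A one-line computation turns this
into an ellipsoid containing all the columns
(Lemma~\ref{lm:greedy}). Second, the trace norm of any $k$ columns is
itself a lower bound on the error (Lemma~\ref{lm:lower}). These two
lemmas give Theorem~\ref{thm:informal}. Restricted invertibility is
needed only for the comparison with the spectral bound, and only in a
special case, which we prove in a few lines by maximizing a determinant.

Several ingredients have precedents. Our covariance imitates the optimal
one in~\cite{Nik15}, which is the square root of a weighted sum of outer
products of columns with its small eigenvalues leveled. The trace of
such a square root is also the potential function of full-matrix
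AdaGrad~\cite{DHS}, and enclosing ellipsoids of small trace are built
incrementally in~\cite{NTU}. Trace norm lower bounds were known for
matrix mechanisms~\cite{LM}, and for arbitrary mechanisms on large
databases~\cite{ENU,HUU}. Like~\cite{KRSU,ENU}, we bound the error one
direction at a time. To keep the databases small we average over a
hypercube, which is Assouad's method (see~\cite{ASZ} for its use in
privacy).

\section{Preliminaries}

Throughout, $m\triangleq|\quer|$, $n$ is a positive integer,
$0<\eps\le1$, and $0<\delta\le\eps/10$. For a matrix $M$, we write $M_S$
for the submatrix formed by the columns in $S$, $\|M\|_2$ for the
operator norm, and
$\sigma_{\min}(M)\triangleq\min_{\|x\|_2=1}\|Mx\|_2$. The \emph{trace
  norm} $\trn{M}\triangleq\tr((MM^\tra)^{1/2})$ is the sum of the
singular values. For $\Sigma\succeq0$, the \emph{Ky Fan norm}
$\|\Sigma\|_{(k)}$ is the sum of the $k$ largest eigenvalues. Recall that
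$0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$, and also
$Y^{-1}\preceq X^{-1}$ when $X\succ0$ \cite[Chapter~V]{Bhatia}.

\subsection{Histograms and the Query Matrix}

A database is described by its \emph{histogram} $x\in\R^\univ$, where
$x_u$ is the multiplicity of $u$. The \emph{query matrix} $A$ has the
column $a_u\triangleq(q(u))_{q\in\quer}\in\R^m$ for each $u\in\univ$, so
the true answers are $Ax$. We exclude the trivial case $A=0$. The
\emph{sensitivity polytope} $K_A$ is the convex hull of the vectors
$\pm a_u$. A \emph{$t$-selection} from $A$ is an $m\times t$ matrix each
of whose columns is a column of $A$, with repetitions allowed.

As in~\cite{Nik15}, we allow as an input any real $x$ with
$\|x\|_1\le n$, and regard $x,x'$ as neighboring when $\|x-x'\|_1\le1$.
Our lower bound uses only non-negative integer histograms, so the
results also hold when inputs are restricted to those.

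\subsection{Error and the Spectral Lower Bound}

The error of a mechanism $\mech$ is
\[
\err(\mech,n,A)\triangleq\sup_{\|x\|_1\le n}
\Bigl(\frac1m\,\E\|\mech(x)-Ax\|_2^2\Bigr)^{1/2},
\]
and $\opt_{\eps,\delta}(n,A)$ is its infimum over all
$(\eps,\delta)$-differentially private $\mech$. For $k\ge1$, the
spectral lower bound of~\cite{NTZ} is\footnote{The definition printed
  in~\cite{Nik15} has $k$ in place of $|S|$ under the root, while the
  proof there works with $|S|$. The printed quantity is at least as
  large as ours, so our upper bound on the error holds for it too. It is
  not a lower bound on the optimal error, as $A=(1)$ shows.}
\[
\specLB(k,A)\triangleq\max_{S\subseteq\univ,\ 1\le|S|\le k}
\sqrt{|S|/m}\;\sigma_{\min}(A_S).
\]

\subsection{Group Privacy and the Gaussian Mechanism}

Let $\mech$ be $(\eps,\delta)$-differentially private, and suppose that
one of the databases $x,x'$ arises from the other by adding $r\le1/\eps$
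elements. Applying the definition $r$ times gives
\begin{equation}\label{eq:group}
  \Pr[\mech(x')\in F]\le e^{r\eps}\bigl(\Pr[\mech(x)\in F]+r\delta\bigr)
  \le e\bigl(\Pr[\mech(x)\in F]+\tfrac1{10}\bigr).
\end{equation}

Call a matrix $\Sigma\succ0$ \emph{admissible} if
$a_u^\tra\Sigma^{-1}a_u\le1$ for all $u\in\univ$. This says that
$x\mapsto\Sigma^{-1/2}Ax$ has $\ell_2$ sensitivity at most one, so the
standard Gaussian mechanism applies.

\begin{theorem}[\cite{DKMMN,NTZ}]\label{thm:gauss}
  Let $c_{\eps,\delta}\triangleq(0.5\sqrt{\eps}+\sqrt{2\ln(1/\delta)})/\eps$.
  If $\Sigma$ is admissible, then releasing $Ax+w$ with
  $w\sim N(0,c_{\eps,\delta}^2\Sigma)$ is $(\eps,\delta)$-differentially
  private.
\end{theorem}

In our range of parameters, $c_{\eps,\delta}\le2\sqrt{\ln(1/\delta)}/\eps$.

\section{The Projection Mechanism}

The mechanism and the error bound in this section are
from~\cite{NTZ,Nik15}. We include the proof to keep the paper
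self-contained.

\begin{algorithm}[ht]
  \caption{Projection Mechanism $\proj$}\label{alg:proj}
  \begin{algorithmic}[1]
    \REQUIRE \emph{(Public)} $A$, $n$, and an admissible $\Sigma$.
    \emph{(Private)} A histogram $x$ with $\|x\|_1\le n$.
    \STATE Set $\tilde y=Ax+w$, where $w\sim N(0,c_{\eps,\delta}^2\Sigma)$.
    \STATE Set $k=\min\{\lfloor\eps n\rfloor,m\}$. Let $\Pi$ project
    orthogonally onto the span of $k$ top eigenvectors of $\Sigma$, with
    ties broken arbitrarily, and let $\Pi^\perp=I-\Pi$.
    \STATE Find the point $\bar y$ of $n\Pi^\perp K_A$ nearest to
    $\Pi^\perp\tilde y$ in Euclidean distance.
    \ENSURE $\Pi\tilde y+\bar y$.
  \end{algorithmic}
\end{algorithm}

Step 3 is a convex quadratic program in $O(|\univ|)$ variables, and can
be solved in polynomial time. Define
\[
\rho\triangleq\Bigl(\ln(1/\delta)+\sqrt{\ln(1/\delta)\ln(2|\univ|)}\Bigr)^{1/2}.
\]

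\begin{lemma}[\cite{NTZ,Nik15}]\label{lm:proj}
  For admissible $\Sigma$, Algorithm~\ref{alg:proj} is
  $(\eps,\delta)$-differentially private. If $\eps n\ge1$, then
  \[
  \err(\proj,n,A)^2\le\frac{12\rho^2}{\eps^2m}\,\|\Sigma\|_{(k)}.
  \]
\end{lemma}
\begin{proof}
  The output is a function of $\tilde y$, so it is private by
  Theorem~\ref{thm:gauss}. It differs from $Ax$ by the sum of the
  orthogonal vectors $\Pi w$ and $z\triangleq\bar y-\Pi^\perp Ax$. For
  the first of these,
  \begin{equation}\label{eq:top}
    \E\|\Pi w\|_2^2=c_{\eps,\delta}^2\|\Sigma\|_{(k)}
    \le\frac{4\ln(1/\delta)}{\eps^2}\,\|\Sigma\|_{(k)}.
  \end{equation}
  If $k=m$, then $z=0$ and we are done. Otherwise
  $k=\lfloor\eps n\rfloor$, so $n\le2k/\eps$.

  The convex set $n\Pi^\perp K_A$ contains $\Pi^\perp Ax$, and $\bar y$
  is its nearest point to $\Pi^\perp\tilde y$. Hence
  $\langle\Pi^\perp\tilde y-\bar y,z\rangle\ge0$. Since
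  $\Pi^\perp\tilde y-\bar y=\Pi^\perp w-z$ and $z\in2n\Pi^\perp K_A$,
  \[
  \|z\|_2^2\le\langle\Pi^\perp w,z\rangle
  \le2n\max_{u\in\univ}|\langle\Pi^\perp w,a_u\rangle|.
  \]
  Let $\sigma_k$ be the $k$-th largest eigenvalue of $\Sigma$. In an
  eigenbasis of $\Sigma$ one sees that
  $\Pi^\perp\Sigma\Pi^\perp\preceq\sigma_k^2\Sigma^{-1}$. By
  admissibility, each $\langle\Pi^\perp w,a_u\rangle$ is therefore a
  centered Gaussian with variance at most $c_{\eps,\delta}^2\sigma_k^2$.
  The usual bound on the expected maximum of Gaussians gives
  \[
  \E\|z\|_2^2\le2n\,c_{\eps,\delta}\,\sigma_k\sqrt{2\ln(2|\univ|)}
  \le\frac{8\sqrt{2\ln(1/\delta)\ln(2|\univ|)}}{\eps^2}\,k\sigma_k.
  \]
  Add this to \eqref{eq:top}, and use $k\sigma_k\le\|\Sigma\|_{(k)}$ and
  $8\sqrt2<12$.
\end{proof}

\section{Optimality of the Projection Mechanism}

We can now state the result formally.

\begin{theorem}\label{thm:main}
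  Let $0<\eps\le1$ and $0<\delta\le\eps/10$. For every query matrix $A$
  and size bound $n$, there is a matrix $\Sigma\succ0$ for which $\proj$
  is $(\eps,\delta)$-differentially private and
  \begin{equation}\label{eq:main-opt}
    \err(\proj,n,A)\le72\rho\cdot\opt_{\eps,\delta}(n,A).
  \end{equation}
  If $\eps n\ge1$, so that $\specLB(\eps n,A)$ is defined, then also
  \begin{equation}\label{eq:main-spec}
    \err(\proj,n,A)\le24\rho\,(1+\ln n)\cdot\frac1\eps\specLB(\eps n,A),
    \qquad
    \frac1\eps\specLB(\eps n,A)\le12\opt_{\eps,\delta}(n,A).
  \end{equation}
  Computing $\Sigma$ takes $O(|\quer||\univ|)$ singular value
  decompositions of matrices of size at most $|\quer|\times|\quer|$.
\end{theorem}

Theorem~4.1 of~\cite{Nik15} assumes in addition that
$1/\delta=|\univ|^{o(1)}$. In that case
$\rho=O(\log^{1/4}(1/\delta)\log^{1/4}|\univ|)$, so \eqref{eq:main-spec}
gives both error bounds of that theorem, and \eqref{eq:main-opt}
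improves the second by a factor of $\log n$.

We prove Theorem~\ref{thm:main} by comparing the error of the mechanism,
the optimal error, and the spectral bound with the trace norm of one
selection from $A$.

\subsection{A Greedy Choice of Covariance}

\begin{algorithm}[ht]
  \caption{Greedy Covariance}\label{alg:greedy}
  \begin{algorithmic}[1]
    \REQUIRE A query matrix $A$ and an integer $k$ with $1\le k\le m$.
    \STATE Let $B_0$ be the matrix with no columns.
    \STATE For $j=1,\ldots,k$, set $B_j=[B_{j-1}\ \ a_u]$, where
    $u\in\univ$ maximizes $\trn{[B_{j-1}\ \ a_u]}$.
    \STATE Set $B=B_k$ and $\tau=\trn{B}/k$.
    \ENSURE $\Sigma=2\tau(BB^\tra)^{1/2}+\tau^2I$.
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:greedy}
  The output $\Sigma$ of Algorithm~\ref{alg:greedy} is admissible, and
  $\|\Sigma\|_{(k)}=3\trn{B}^2/k$.
\end{lemma}
\begin{proof}
  Since $A\ne0$, we have $\tau>0$ and $\Sigma\succ0$. The matrix
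  $(BB^\tra)^{1/2}$ has rank at most $k$ and trace $k\tau$, so
  $\|\Sigma\|_{(k)}=2k\tau^2+k\tau^2=3\trn{B}^2/k$.

  The $k$ gains $\trn{B_j}-\trn{B_{j-1}}$ add up to $k\tau$. Fix a step
  $j$ whose gain is at most $\tau$. Let $a$ be any column of $A$, and put
  \[
  P\triangleq(B_{j-1}B_{j-1}^\tra)^{1/2},\qquad
  H\triangleq(P^2+aa^\tra)^{1/2}-P.
  \]
  Then $\tr H$ is the gain that $a$ offered at step $j$, so
  $\tr H\le\tau$ by the greedy rule. Also $H\succeq0$, by monotonicity of
  the square root. Thus the eigenvalues of $H$ lie in $[0,\tau]$, and
  $H^2\preceq\tau H$. Squaring $P+H$ now shows that
  \[
  aa^\tra=PH+HP+H^2\preceq PH+HP+\tau H.
  \]
  The matrix $R\triangleq(2P+\tau I)^{-1}$ is positive definite and
  commutes with $P$. Therefore
  \[
  a^\tra Ra\le\tr\bigl(R(PH+HP+\tau H)\bigr)
  =\tr\bigl(R(2P+\tau I)H\bigr)=\tr H\le\tau.
  \]
  Finally, $P^2\preceq BB^\tra$ implies $\Sigma\succeq\tau(2P+\tau I)$, so
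  $a^\tra\Sigma^{-1}a\le a^\tra Ra/\tau\le1$.
\end{proof}

\subsection{A Lower Bound from the Trace Norm}

Given a selection from $A$, we build a random database by including or
omitting $r$ copies of each selected element. Privacy hides each of
these choices, and the singular value decomposition lets us add up the
resulting errors.

\begin{lemma}\label{lm:lower}
  Let $B$ be a $t$-selection from $A$, and let $r$ be a positive integer
  with $r\le1/\eps$ and $rt\le n$. Then
  $\opt_{\eps,\delta}(n,A)\ge r\trn{B}/(6\sqrt{tm})$. In particular, if
  $t\le\eps n$, then
  \begin{equation}\label{eq:lower}
    \frac{\trn{B}}{\sqrt{tm}}\le12\,\eps\opt_{\eps,\delta}(n,A).
  \end{equation}
\end{lemma}
\begin{proof}
  Let the columns of $B$ be $b_i=a_{u_i}$ for $i\in[t]$. Take a compact
  singular value decomposition $B=U\Lambda V^\tra$, and let
  $\theta_1,\ldots,\theta_t$ be the columns of $UV^\tra$. Since
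  $\tr(VU^\tra B)=\tr\Lambda$ and $\|UV^\tra\|_2\le1$,
  \begin{equation}\label{eq:polar}
    \sum_{i=1}^t\langle\theta_i,b_i\rangle=\trn{B},\qquad
    \sum_{i=1}^t\langle\theta_i,y\rangle^2\le\|y\|_2^2
    \quad\text{for all }y\in\R^m.
  \end{equation}
  For $\xi\in\{0,1\}^t$, form a database $x_\xi$ by inserting $r$ copies
  of $u_i$ for each $i$ with $\xi_i=1$. Its size is at most $n$, and
  $Ax_\xi=rB\xi$. Let $\mech$ be any $(\eps,\delta)$-differentially
  private mechanism, and let
  $Z_i(\xi)\triangleq\langle\theta_i,\mech(x_\xi)-Ax_\xi\rangle$.

  Suppose that $\xi$ and $\xi'$ differ only in coordinate $i$. The
  numbers $\langle\theta_i,Ax_\xi\rangle$ and
  $\langle\theta_i,Ax_{\xi'}\rangle$ are at distance
  $\Delta_i\triangleq r|\langle\theta_i,b_i\rangle|$. Put
  $p\triangleq\Pr[|Z_i(\xi)|\ge\Delta_i/2]$ and
  $p'\triangleq\Pr[|Z_i(\xi')|\ge\Delta_i/2]$. The set
  \[
  F\triangleq\{y:|\langle\theta_i,y-Ax_{\xi'}\rangle|<\Delta_i/2\}
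  \]
  has probability $1-p'$ under $\mech(x_{\xi'})$, and probability at most
  $p$ under $\mech(x_\xi)$. By \eqref{eq:group},
  $1-p'\le e(p+\frac1{10})$, so $p+p'\ge\frac1e-\frac1{10}>\frac14$.
  Consequently
  \[
  \tfrac12\bigl(\E Z_i(\xi)^2+\E Z_i(\xi')^2\bigr)\ge\Delta_i^2/32.
  \]
  For each $i$, such pairs partition $\{0,1\}^t$. Take $\xi$ uniformly at
  random. Then \eqref{eq:polar} and the Cauchy--Schwarz inequality give
  \[
  m\cdot\err(\mech,n,A)^2\ge\sum_{i=1}^t\E Z_i(\xi)^2
  \ge\frac{r^2}{32}\sum_{i=1}^t\langle\theta_i,b_i\rangle^2
  \ge\frac{r^2\trn{B}^2}{32\,t}.
  \]
  This proves the first claim, as $\sqrt{32}<6$. For \eqref{eq:lower},
  take $r=\lfloor1/\eps\rfloor\ge1/(2\eps)$.
\end{proof}

\subsection{The Trace Norm and the Spectral Lower Bound}

This subsection is needed only for \eqref{eq:main-spec}. The first lemma
is a special case of the restricted invertibility principle of Bourgain
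and Tzafriri~\cite{BT}, in the form due to Spielman and
Srivastava~\cite{SS}. The quantity $\tr(G^{-1})$ below is essentially the
barrier function of~\cite{SS}. We control it by one extremal choice
instead of an iteration, in the spirit of the maximum volume step of
Naor and Youssef~\cite{NY}.

\begin{lemma}\label{lm:ri}
  Let $M$ be a $d\times k$ matrix with $MM^\tra=\lambda^2I$, where
  $\lambda>0$. Some $S\subseteq[k]$ satisfies $|S|\ge d/4$ and
  $\sigma_{\min}(M_S)\ge\frac\lambda2\sqrt{d/k}$.
\end{lemma}
\begin{proof}
  Rescale so that $\lambda^2=4k/d$. The columns $v_i$ of $M$ then satisfy
  $\frac1k\sum_iv_iv_i^\tra=\frac4dI$, and the goal is
  $\sigma_{\min}(M_S)\ge1$. Write $G(S)\triangleq M_S^\tra M_S-I$. Among
  the sets $S$ with $G(S)\succ0$, including the empty set with
  determinant $1$, choose one that maximizes $\det G(S)$, and put
  $G\triangleq G(S)$. It suffices to show that $|S|\ge d/4$.

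  Deleting an element of $S$ preserves positive definiteness. So
  Cramer's rule and maximality give
  $(G^{-1})_{ii}=\det G(S\setminus\{i\})/\det G\le1$ for $i\in S$, and
  hence $\tr(G^{-1})\le|S|$.

  Next we claim that, for every $i\in[k]$,
  \[
  s_i\triangleq\|v_i\|_2^2-1-v_i^\tra M_SG^{-1}M_S^\tra v_i\le1.
  \]
  For $i\notin S$, the number $s_i$ is the Schur complement of $G$ in
  $G(S\cup\{i\})$. If it exceeded $1$, that matrix would be positive
  definite with determinant $s_i\det G>\det G$, contrary to maximality.
  For $i\in S$, the vector $M_S^\tra v_i$ is column $i$ of $G+I$, so
  $s_i=\bigl(G-(G+I)G^{-1}(G+I)\bigr)_{ii}=-2-(G^{-1})_{ii}<0$.

  Averaging over $i$, we obtain
  \[
  1\ge\frac1k\sum_{i=1}^ks_i
  =3-\frac4d\tr\bigl(G^{-1}(G+I)\bigr)\ge3-\frac{8|S|}{d},
  \]
  that is, $|S|\ge d/4$.
\end{proof}

Applying this once for each singular value gives a version of an
inequality of Nikolov and Talwar~\cite{NT}.

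\begin{lemma}\label{lm:spec}
  Every $k$-selection $B$ from $A$ satisfies
  $\trn{B}/\sqrt{km}\le4(1+\ln k)\specLB(k,A)$.
\end{lemma}
\begin{proof}
  Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero singular values of
  $B$, with left singular vectors $y_1,y_2,\ldots$. Fix
  $d\le\operatorname{rank}B$, and let $C$ be the matrix with rows
  $(\lambda_d/\lambda_i)y_i^\tra$ for $i\le d$. Then $\|C\|_2\le1$ and
  $(CB)(CB)^\tra=\lambda_d^2I$. Lemma~\ref{lm:ri} gives $S\subseteq[k]$
  with $|S|\ge d/4$ and
  \[
  \sigma_{\min}(B_S)\ge\sigma_{\min}(CB_S)\ge\frac{\lambda_d}{2}\sqrt{d/k}>0.
  \]
  In particular, $B_S$ has no repeated column, so up to the order of its
  columns it is a submatrix of $A$. Hence
  $\specLB(k,A)\ge d\lambda_d/(4\sqrt{km})$. Divide by $d$ and sum over
  $d$, using $\sum_{d\le k}1/d\le1+\ln k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
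  Suppose first that $\eps n\ge1$. Run Algorithm~\ref{alg:greedy} with
  $k=\min\{\lfloor\eps n\rfloor,m\}$ to obtain $B$ and $\Sigma$. This
  takes $k|\univ|\le|\quer||\univ|$ trace norm evaluations and one matrix
  square root. By Lemmas~\ref{lm:proj} and~\ref{lm:greedy}, $\proj$ is
  $(\eps,\delta)$-differentially private and
  \[
  \err(\proj,n,A)\le\frac{6\rho}{\eps}\cdot\frac{\trn{B}}{\sqrt{km}}.
  \]
  Bounding the last factor by \eqref{eq:lower} gives
  \eqref{eq:main-opt}. Bounding it by Lemma~\ref{lm:spec}, and using
  $k\le\eps n\le n$, gives the first inequality in \eqref{eq:main-spec}.
  For the second, apply \eqref{eq:lower} to each $A_S$ with
  $1\le|S|\le\eps n$, and use $\trn{A_S}\ge|S|\,\sigma_{\min}(A_S)$.

  If $\eps n<1$, let $\ell$ be the length of a longest column of $A$ and
  take the admissible matrix $\Sigma=\ell^2I$. Now $\Pi=0$, so both the
  output and $Ax$ lie in $nK_A$, and the error is at most
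  $2n\ell/\sqrt m$. Lemma~\ref{lm:lower} with $t=1$ and $r=n$ gives
  $\opt_{\eps,\delta}(n,A)\ge n\ell/(6\sqrt m)$. Since $\rho\ge1$,
  \eqref{eq:main-opt} follows.
\end{proof}

Exact arithmetic is not needed to compute the covariance. With $\ell$ as
above, take a longest column first, so that $\tau\ge\ell/k$, and make
each later greedy choice optimal only up to an additive $\ell/k$. Then
$\tr H\le2\tau$ in the proof of Lemma~\ref{lm:greedy}, and the same
argument with $2\tau$ in place of $\tau$ shows that $4\Sigma$ is
admissible. Since $\Sigma\succeq(\ell/k)^2I$, polynomially many bits of
precision suffice to find a rational $\Sigma'$ with
$4\Sigma\preceq\Sigma'\preceq5\Sigma$. Using $\Sigma'$ increases the
error bounds by a factor of at most $\sqrt5$.

\section{Conclusion}

The trace norm of at most $\eps n$ greedily chosen columns determines
the optimal average error up to a factor $O(\rho)$, which depends on
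neither the number of queries nor the size of the database. Our argument
does not settle the two questions raised in~\cite{Nik15}. One is whether
the ratio can be made independent of $|\univ|$, which enters here only
through the maximum of Gaussians in Lemma~\ref{lm:proj}. The other is
whether a similar theorem holds for worst-case error; see~\cite{NTU} for
partial progress.

\end{document}
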